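# Seed-Based Watermarking Secure Against Every Estimator: The Capacity–Security Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

A seed-based watermark can hide its message in a secret $K$-dimensional carrier inside the $L$-dimensional Gaussian seed of a diffusion model. Gesny and Giboulot computed the number $\eta L$ of seeds for which their lattice scheme SSB resists principal component analysis (PCA). We treat all estimators and optimize over all embeddings in the carrier. For $\log L\ll K\ll L$, we determine the largest rate compatible with each security ratio $\eta$. With noise variance $\sigma^2$ and $\eta\ge 1/(1+\sigma^2)$, it equals
$$\frac1{2\eta}\left[\log\left(1+\frac1{\sigma^2}\right)-\frac1{1+\sigma^2}\right]$$
nats per carrier dimension. For $K$ proportional to $L$, we determine it up to a factor depending only on $\sigma$. Every finite security ratio is therefore attainable at a positive rate, and an infinite one is not. Our systems are also perfectly secure against PCA and have fidelity loss at most $\log K+o(1)$. For $K\ll L$, they hold spoofing with any estimated key to chance level.

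## 1 Introduction

Seed-based watermarking writes a message into the Gaussian noise from which a diffusion model generates an image. The decoder inverts the diffusion and reads the message from a noisy copy of the seed. The approach goes back to Tree-Ring [3] and, for multi-bit messages, to Gaussian Shading [4]. A provider uses one key for many images, so it needs to know how many can be released before the key leaks.

Gesny and Giboulot [1] formalized this question through three quantities: capacity, fidelity and a security ratio $\eta$. Their scheme SSB places a nested-lattice code in a secret subspace. Their security theorem [1, Proposition 4] gives $\eta$ against PCA and exhibits a regime with $\eta=\infty$ at positive rate. Their later post-hoc scheme is also analyzed against PCA [2]. These results leave open what other estimators can do, and which embedding is best.

Other guarantees concern different settings. The schemes of [5, 6, 7] resist efficient attackers under cryptographic assumptions. Jeon, Lee and Lim [8] characterize the trade-off between message rate and key rate for a single block with an unstructured key. Classical work measures the leakage and the effective key length of particular modulations [9, 11]. It also obtains undetectability on average over fresh random messages [10], whereas here each user keeps one message.

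Estimating a hidden non-Gaussian direction has been studied in statistical physics [12, 13]. Rigorous formulas are known for related models with a fixed number of hidden directions [14, 15]. A code needs a growing number of directions, with a joint law that the designer may choose freely.

We make three contributions. First, we construct systems that resist every estimator for any prescribed finite $\eta$. They also improve on the perfect-security regime of SSB by the criteria of [1]. Second, we prove a matching converse for every carrier of sublinear dimension. Third, we give an attack for carriers of any dimension, which shows that the rate must decay as $1/\eta$.

## 2 Security against every estimator

**Attribution scenario.** We keep the scenario of [1]. Alice has one key and assigns one message to each user. Eve knows the whole system except the key. She obtains, without noise, $N$ independent seeds of the user Camille, and her computing power is unlimited.

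Logarithms are natural, and $\gamma$ is the standard Gaussian measure in any dimension. Appendix A lists the remaining notation, and Appendix B contains the proofs.

### 2.1 Carrier-based systems

**Definition 1 (Carrier-based system).** A system consists of $e^M$ public laws $Q_m$ on $\mathbb R^K$ and a possibly randomized decoder $d$. The key $U$ is a uniformly random $L\times K$ matrix with orthonormal columns. A seed for message $m$ is
$$z=Ux+(I-UU^\top)w,\qquad x\sim Q_m,\quad w\sim\gamma. \tag{1}$$
A received seed $\hat z$ is decoded as $d(U^\top\hat z)$.

SSB with any error-correcting code has this form, with $K$ called $M'$ in [1]. We consider families of systems with
$$L\to\infty,\qquad K/\log L\to\infty,\qquad K/L\to\alpha\in[0,1].$$
The *rate* of a family is $\liminf M/K$. Fix $\sigma>0$. The family is *reliable* if $\max_m\mathbb P(d(x+\sigma w)\ne m)\to0$, where $x\sim Q_m$. As in [1], the *fidelity loss* is $D(\gamma\|Q_{U,m})$, where $Q_{U,m}$ is the law (1) for a fixed key.

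### 2.2 PCA versus arbitrary estimators

**Problem.** A seed with identity covariance can still reveal the carrier. The perfect-security regime $(1.6,0)$-SSB is an example. For a fixed codeword, each carrier coordinate has mean $\pm\mu$ with $\mu\approx0.46$. The average of $N$ seeds then has squared norm of order $K$ inside the carrier, and of order at most $L/N$ outside it. Once $N\gg L/K$, this average points into the carrier.

In [1], security counts as broken once a single component of the key is revealed. This is checked by comparing the empirical spectrum with that of Gaussian seeds. We extend both criteria to arbitrary procedures.

**Definition 2 (Security ratio).** Let the columns of $Z$ be $N=\lfloor\eta L\rfloor$ independent seeds with the same key and message $m$. A family is *$\eta$-secure* if the following hold uniformly in $m$.

- **(E) No estimation.** Every unit-vector estimator $\hat v(Z)$ satisfies $\mathbb E|U^\top\hat v|^2\le K/L+o(1)$. A blind guess achieves $K/L$.
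- **(D) No detection.** The total variation distance between the law of $Z$ and $\gamma$ tends to $0$.

**Threat model: spoofing.** Eve computes a key estimate $\hat U(Z)$, runs (1) with $\hat U$ and Camille's message, and adds white Gaussian noise of a variance $\sigma'^2\ge0$ of her choice. The *spoofing probability* is the probability that the true key decodes this seed as Camille's message. Chance level is $e^{-M}$. This is the experiment of [1, Definition 3], stated for messages rather than binary codewords and with noise allowed.

### 2.3 Capacity versus security

Put
$$\rho=\frac1{1+\sigma^2},\qquad C_\sigma=-\frac12\log(1-\rho),\qquad \theta(q)=-\frac12\big(\log(1-q)+q\big).$$
Here $C_\sigma$ is the capacity of the Gaussian channel at unit power. Define
$$C^*(\eta)=\begin{cases}\theta(\rho)/\eta,&\eta\ge\rho,\\[2pt] C_\sigma+\frac12\log(1-\eta)+\theta(\eta)/\eta,&0<\eta\le\rho.\end{cases}$$

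**Theorem (Secure capacity).** Let $R^*(\eta)$ be the supremum of the rates of reliable $\eta$-secure families.

1. If $\alpha=0$, then $R^*(\eta)=C^*(\eta)$. The value is the same if only (D) is required. For $\eta\ge\rho$, it is also the same if only (E) is required.
2. For every $\alpha\in[0,1]$,
$$\int_0^1C^*\!\left(\frac{\eta}{1-\alpha x}\right)dx\ \le\ R^*(\eta)\ \le\ C_\sigma\min\{1,1/\eta\}. \tag{2}$$
For $\eta\ge\rho$, the left side equals $(1-\alpha/2)\,\theta(\rho)/\eta$.

For $\alpha=0$ and $\eta\ge\rho$, the boundary reads $NM\sim\theta(\rho)KL$: each entry of the key protects $\theta(\rho)$ nats of released payload. The theorem follows from Propositions 1–3 below.

## 3 A construction with many codewords per user

The construction uses Wyner's idea of randomized encoding [16]. Each user owns exponentially many codewords, and each seed uses one at random. With the key, a codeword is seen through a Gaussian channel. Without it, only the inner products between seeds carry information. The rate is the difference between the information in these two views.

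### 3.1 Embedding and decoding

Fix a positive $R$ below the left side of (2), and a constant $\bar a<1$ close to $1$. Set
$$\eta_x=\frac\eta{1-\alpha x},\qquad a(x)=\min\left\{\bar a,\ \frac{\rho}{\eta_x(1-\rho)+\rho^2}\right\}.$$
Let $A$ be the diagonal matrix with entries $a_j=a((j-1)/K)$. Let $\lambda_A(c,\cdot)$ be the density of $\mathcal N(A^{1/2}c,I-A)$ with respect to $\gamma$.

Each message $m$ receives $J=e^{\Theta(K)}$ public codewords $c_{mj}$, drawn independently from $\gamma$. Appendix B.1 fixes $J$ and a small constant $\delta>0$. Define
$$Q_m^0=\frac1J\sum_{j=1}^J\mathcal N(A^{1/2}c_{mj},I-A),\qquad Q_m=\Big(1-\frac1K\Big)Q_m^0+\frac1K\mathcal N(\mu_m,\Sigma_m),$$
where $\mu_m,\Sigma_m$ are chosen to give $Q_m$ mean zero and identity covariance.

The acceptance region of $m$ is the cone
$$\mathcal A_m=\Big\{y:\ \max_j\lambda_{\rho A}\big(c_{mj},\sqrt K\,y/|y|\big)\ge Je^{(R+\delta)K}\Big\}.$$
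If $y$ lies in exactly one cone, the decoder returns the corresponding message. Otherwise it returns a uniformly random message.

### 3.2 Theoretical analysis

**Capacity, fidelity and security.** One family satisfies all of the following guarantees.

**Proposition 1 (Achievability).** There are codebooks with $\lceil e^{RK}\rceil$ messages such that:

- (a) The family is $\eta$-secure, and is reliable uniformly over noise levels $\sigma'\le\sigma$.
- (b) For every key and message, the seed has mean zero, identity covariance and fidelity loss at most $\log K+o(1)$.
- (c) If $\alpha=0$, every key estimator using $\lfloor\eta L\rfloor$ seeds has spoofing probability at most $(1+o(1))e^{-M}$.

Identity covariance is the perfect-security criterion of [1]. Since $C^*(\eta)\to C_\sigma$ as $\eta\to0$, this criterion can be met at every rate below the Gaussian capacity. The small fidelity loss comes from the last mixture component. For SSB the exact loss is infinite, and its Gaussian approximation is linear in $K$ [1, Proposition 3].

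**Optimality.** For sublinear carriers, no embedding does better.

**Proposition 2 (Converse).** Let $\alpha=0$, and consider a reliable family with $M\ge RK$. There is a sequence of messages for which:

- (a) If $R>C^*(\eta)$, the distance in (D) tends to $1$.
- (b) If $R>\theta(\rho)/\eta$, some estimator satisfies $\liminf\mathbb E|U^\top\hat v|^2>0$.

The main step bounds how much divergence a secret carrier can hide.

**Lemma 1 (Comparison inequality).** Let $K=o(L)$ and $N=\lfloor\eta L\rfloor$, and fix $0<q<r<1$. Let $X$ be a random $K\times N$ matrix, independent of $U$, with $\|X\|^2\le b_0KL$ for a constant $b_0$. With independent standard Gaussian matrices $W,W'$, put
$$X_s=\sqrt s\,X+\sqrt{1-s}\,W,\qquad Z_r=UX_r+(I-UU^\top)W'.$$
Then, uniformly in the law of $X$,
$$D(Z_r\|\gamma)\ \ge\ D(X_q\|\gamma)-KL\,\theta(q/r)-o(KL).$$

The right side has the form of the replica-symmetric potentials in [12, 14, 15], and the proof is an interpolation in the tradition of Guerra [19]. We interpolate along a random walk that reveals and forgets rows of the data. This needs no concentration of overlaps, so it covers every $K=o(L)$ and every law of $X$.

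**Carriers of any dimension.** A cumulative-information argument, in the style of [20], gives an attack for every $\alpha$.

**Proposition 3 (Universal attack).**

- (a) Let $\varepsilon<1/2$. Suppose message $m$ has decoding error at most $\varepsilon$, and its seeds satisfy $|z|^2\le pL$ with probability at least $1-\varepsilon$. For every $N\ge1$, some estimator using $N$ seeds has spoofing probability at least
$$\exp\left(-\frac1{1-2\varepsilon}\Big[\frac{KL}{2N}\log\Big(1+\frac p{\sigma^2}\Big)+\log2\Big]\right).$$
- (b) A reliable family satisfying (D) has rate at most $C_\sigma\min\{1,1/\eta\}$.

## 4 Numerical comparison

The table evaluates the asymptotic formulas for $\alpha=0$ at three noise levels measured in [1]. Rates are in bits per carrier dimension. The SSB column is the hard-decision capacity of $(1.6,0)$-SSB. By Section 2.2, that scheme is not $\eta$-secure for any $\eta>0$.

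| Model and transform | $\sigma^2$ | SSB rate | Our PCA-secure rate $C_\sigma$ | Optimal rate at $\eta=1$ | Optimal $\eta$ at the SSB rate |
|---|---|---|---|---|---|
| Sana, identity | 0.21 | 0.59 | 1.26 | 0.67 | 1.1 |
| Sana, JPEG 50 | 0.42 | 0.25 | 0.88 | 0.37 | 1.5 |
| Qwen, JPEG 50 | 1.09 | 0.018 | 0.47 | 0.12 | 7.1 |

## 5 Conclusion

For sublinear carriers, the trade-off between rate and security against all estimators is exactly $C^*(\eta)$. For proportional carriers we have its order, and the constant remains open. The exact constant is also open when spoofing is the only criterion.

Our decoder searches an exponential codebook, and we do not give an efficient code. The converses concern systems whose only secret is the carrier. The spoofing guarantee, like that of [1], concerns estimated keys and does not prevent the replay of a stolen seed.

## Appendix A. Notation and standard results

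We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms, and $\mathsf h$ for differential entropy. Densities are taken with respect to $\gamma$ unless stated otherwise. The symbols $w,W,\Gamma$ denote fresh standard Gaussian arrays. Constants may depend on the fixed parameters, and $L$ is assumed large.

The Mehler kernel $\lambda_A(c,x)$ is symmetric, integrates to $1$ in each variable, and satisfies
$$\lambda_A(c,x)\le\det(I-A)^{-1/2}e^{|c|^2/2}. \tag{3}$$

**(F1) Gaussian inequalities [21, 22].** Under $\gamma$, a smooth density $f$ satisfies the log-Sobolev inequality $\mathbb E f\log f\le\frac12\mathbb E[|\nabla f|^2/f]$. A smooth function $g$ satisfies the Poincaré inequality $\operatorname{Var}g\le\mathbb E|\nabla g|^2$ and the Maurey–Pisier inequality $\mathbb Ee^{t(g-\mathbb Eg)}\le\mathbb Ee^{\pi^2t^2|\nabla g|^2/8}$.

**(F2) Hypercontractivity [23].** Let $x,y$ be jointly Gaussian standard vectors whose cross-covariance has operator norm at most $\tau$. Then $\mathbb Ef(x)g(y)\le\|f\|_{L^{1+\tau}(\gamma)}\|g\|_{L^{1+\tau}(\gamma)}$.

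**(F3) Information inequalities.** The Donsker–Varadhan bound is $D(P\|Q)\ge\mathbb E_Pg-\log\mathbb E_Qe^g$. For square-integrable $x$, the map $s\mapsto I(x;\sqrt s\,x+w)$ is concave [24].

**(F4) Verdú–Shamai formula [25].** Let $\Gamma$ be $n\times N$ with $N/n\to\eta$, and let $a\in(0,1)$. Then
$$\frac1{2N}\mathbb E\log\det\Big(I+\frac{a}{1-a}\frac{\Gamma\Gamma^\top}n\Big)\to\frac12\log\frac{1-aq}{1-a}+\frac{\theta(q)}\eta,$$
where $q=q_\eta(a)$ is the unique root in $(0,1)$ of
$$aq^2-(1+\eta a)q+\eta a=0. \tag{4}$$

**(F5) Concentration [21, 26].** For a fixed unit vector $v$,
$$\mathbb P\big(|U^\top v|\ge\sqrt{K/L}+\varepsilon\big)\le e^{-(L-1)\varepsilon^2/2}.$$
For $n\ge k$, all singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt n$, with probability at least $1-2e^{-s^2/2}$.

## Appendix B. Proofs

### B.1 Proposition 1: Achievability

We start with $2\lceil e^{RK}\rceil$ messages, and use the laws $Q_m^0$ until Step 7.

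**Step 1: Parameters.** Put $\iota_\eta(a)=-\frac12\log(1-aq)-\theta(q)/\eta$ with $q=q_\eta(a)$, and
$$I_B=-\frac12\int_0^1\log(1-\rho a(x))\,dx,\qquad I_E=\int_0^1\iota_{\eta_x}(a(x))\,dx.$$
Evaluating the quadratic (4) at $\rho$ shows that $q_{\eta_x}(a(x))\le\rho$, with equality when the cap $\bar a$ is inactive.

Let $\bar a\to1$. If $\eta_x>\rho$, the cap is eventually inactive. If $\eta_x\le\rho$, then $a(x)\to1$ and $q\to\eta_x$. In both cases the integrand of $I_B-I_E$ tends to $C^*(\eta_x)$. By bounded convergence, we can fix $\bar a$ and $\delta>0$ with $R+6\delta<I_B-I_E$. Set
$$J=\lceil e^{(I_E+4\delta)K}\rceil.$$

**Step 2: Leakage of independent codewords.** In the *ideal model*, seed $z_i$ is built from its own independent codeword $c_i\sim\gamma$. Equivalently, $Z$ is standard Gaussian and independent of $U$, and
$$c_i=A^{1/2}U^\top z_i+(I-A)^{1/2}w_i.$$
For $S\subseteq[N]$, the joint density of $(c_i,z_i)_{i\in S}$ is
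$$\lambda_S=\int\prod_{i\in S}\lambda_A(c_i,U^\top z_i)\,dU.$$
We claim that, for some constant $t>0$ and all $S$, the ideal model satisfies
$$\mathbb E\lambda_S^t\le e^{t|S|K(I_E+\delta)}. \tag{5}$$

*The mean.* For $|S|=n$, we have $\mathbb E\log\lambda_S=I_n:=I(c_1,\dots,c_n;Z)$. The increments $I(c_{n+1};Z,c_1,\dots,c_n)$ are nondecreasing by exchangeability. Hence $I_n\le nI_N/N$.

Let $c^j\in\mathbb R^N$ collect the $j$th coordinates of the codewords, and let $u^j$ be the $j$th column of $U$. Since $\mathsf h(c^j|Z,c^{<j})\ge\mathsf h(c^j|Z,u^{<j})$,
$$I_N\le\sum_{j=1}^K\Big[-\frac N2\log(1-a_j)-f_j\Big(\frac{a_j}{1-a_j}\Big)\Big].$$
Here $f_j(s)=I(u;\sqrt s\,\Gamma^\top u+w\mid\Gamma)$, with $u$ uniform on the unit sphere in dimension $L_j=L-j+1$ and $\Gamma$ of size $L_j\times N$.

Choose an independent radius $\varrho$ with $\varrho u\sim\mathcal N(0,I/L_j)$, and let $y=\sqrt s\,\varrho\,\Gamma^\top u+w$. The chain rule and the concavity in (F3) give
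$$\tfrac12\mathbb E\log\det(I+s\Gamma\Gamma^\top/L_j)=I(\varrho;y|\Gamma)+\mathbb Ef_j(s\varrho^2)\le\tfrac12\log(1+sN)+f_j(s).$$
We used $I(\varrho;y|\Gamma)\le I(\varrho;y|\Gamma,u)$ and the scalar Gaussian capacity bound. For $j=\lceil xK\rceil$ and $0<x<1$, we have $N/L_j\to\eta_x$. Each summand is at most $-\frac N2\log(1-\bar a)$. Thus (F4) and the reverse Fatou lemma yield $I_N\le KN(I_E+o(1))$.

*The fluctuations.* The gradient of $\log\lambda_S$ is the posterior mean, over $U$, of the gradient of $\sum_{i\in S}\log\lambda_A(c_i,U^\top z_i)$. The latter has squared norm at most a constant times $\sum_{i\in S}(|c_i|^2+|U^\top z_i|^2)$. Jensen's inequality therefore gives
$$\mathbb Ee^{s\|\nabla\log\lambda_S\|^2}\le e^{O(snK)}$$
for small $s>0$.

Given $U$, the pairs $(c_i,z_i)$ are Gaussian with covariance at most $2I$. The law of $\lambda_S$ does not depend on $U$, by rotation invariance. The Maurey–Pisier inequality now gives $\mathbb E\lambda_S^t\le e^{tI_n+O(t^2nK)}$. Taking $t$ small proves (5).

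**Step 3: Moments over the codebook.** This step combines multiple-access resolvability [17] with the high-moment method of [18].

Let $\mathcal G$ be the event that every codeword satisfies $|c|^2\le\beta_0K$. Choose the constant $\beta_0$ so that $\mathbb P(\mathcal G)\to1$. By (3), such codewords satisfy $\lambda_A(c,\cdot)\le e^{\beta K}$ for a constant $\beta>\delta$.

For $h\ge0$ and $n\le N$, call $(c_i,z_i)_{i\le n}$ *$h$-typical* if
$$\lambda_S\le e^h(Je^{-2\delta K})^{|S|}\quad\text{for all }S\subseteq[n].$$
By (5) and $K\gg\log L$, typicality fails in the ideal model with probability at most
$$e^{-th}\sum_{s\ge1}(Ne^{-t\delta K})^s=o(1)\,e^{-th}. \tag{6}$$

Fix a message $m$. For a set $\mathcal B$ of keys, define
$$\Psi_{\mathcal B}(z_1,\dots,z_n)=J^{-n}\sum_{\mathbf j}\int_{\mathcal B}\prod_{i\le n}\lambda_A(c_{mj_i},U^\top z_i)\,dU.$$
The sum runs over the $\mathbf j\in[J]^n$ with distinct entries for which all $|c_{mj_i}|^2\le\beta_0K$ and $(c_{mj_i},z_i)_i$ is $h$-typical. For fixed seeds and every integer $k\ge1$, expectation over the codebook gives
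$$(\mathbb E\Psi_{\mathcal B}^k)^{1/k}\le\sum_{S\subseteq[n]}\Big(\frac{kN}J\Big)^{|S|}\min\Big\{e^h(Je^{-2\delta K})^{|S|},\ e^{\beta K|S|}\,\mathbb P(U\in\mathcal B)\Big\}. \tag{7}$$

To see this, expand the $k$th power and condition on the at most $kN$ codewords in the first $k-1$ factors. Let $S$ be the set of positions at which the last factor reuses one of them. At most $(kN)^{|S|}J^{n-|S|}$ index vectors give this $S$. Drop the constraints involving the other positions. Their codewords are fresh and distinct, so their kernels integrate to $1$. What remains is at most the minimum in (7). Repeating this for each factor proves (7).

**Step 4: Detection.** Take $n=N$, $h=0$, $k=2$, and let $\mathcal B$ contain all keys. Average over the codebook and over $Z\sim\gamma$. Then (7) gives
$$\mathbb E\Psi_{\mathcal B}^2\le(1+2Ne^{-2\delta K})^{2N}=1+o(1).$$
Also $\mathbb E\Psi_{\mathcal B}=1-o(1)$, by (6) and $N^2/J\to0$. Hence $\mathbb E|\Psi_{\mathcal B}-1|\to0$. The density of Eve's observations is at least $\Psi_{\mathcal B}$, so the expected distance in (D) tends to $0$.

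**Step 5: Estimation.** Put $\varepsilon=(K/L)^{1/4}$ if $\alpha=0$, and $\varepsilon=L^{-1/4}$ otherwise. For a given codebook, let
$$p_m=\sup_{\hat v}\mathbb P\big(|U^\top\hat v|\ge\sqrt{K/L}+2\varepsilon\big).$$
Take an $\varepsilon$-net of the unit sphere with at most $e^{L^2}$ points. For $v$ in the net, let $\mathcal B_v=\{U:|U^\top v|\ge\sqrt{K/L}+\varepsilon\}$. It suffices to bound the probability that Eve selects a $v$ with $U\in\mathcal B_v$.

Let $s=\delta/\beta$ and $h=s(L-1)\varepsilon^2/6$. By (F5) and the inequality $\min\{x,y\}\le x^{1-s}y^s$, the minimum in (7) is at most $e^{-2h}(Je^{-\delta K})^{|S|}$. With $k=L^2$, this gives $(\mathbb E\Psi_{\mathcal B_v}^k)^{1/k}\le2e^{-2h}$. Consequently,
$$\mathbb E\max_v\Psi_{\mathcal B_v}\le\Big(\sum_v\mathbb E\Psi_{\mathcal B_v}^k\Big)^{1/k}\le6e^{-2h}. \tag{8}$$

Let $T$ be the set of seeds whose codeword index was already used by an earlier seed. We split Eve's success on $\mathcal G$ into three cases.

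- The event $|T|>h/(\beta K)$ has probability at most $(N^2/J)^{h/(\beta K)}\le e^{-\delta h/\beta}$.
- Averaged over the codebook, the seeds outside $T$ follow the ideal model. They fail to be $h$-typical with probability at most $e^{-th}$.
- In the remaining case, fix $T$. Summing over the repeated indices contributes at most $(N/J)^{|T|}e^{\beta K|T|}\le(N/J)^{|T|}e^h$ to the joint density. The other seeds contribute at most $\max_v\Psi_{\mathcal B_v}$. By (8), the sum over $T$ is at most $6e^{-h}(1+N/J)^N$.

Thus $\mathbb E[\mathbf 1_{\mathcal G}\,p_m]\le e^{-\Omega(\varepsilon^2L)}$.

**Step 6: Decoding.** For every fixed $y\ne0$, Markov's inequality and a union bound give $\mathbb P(y\in\mathcal A_m)\le e^{-(R+\delta)K}$. The same bound holds for $\mathbb E\gamma(\mathcal A_m)$. It also shows that some wrong message is accepted with probability $O(e^{-\delta K})$.

For the transmitted codeword $c$, put $y=(x+\sigma'w)/\sqrt{1+\sigma'^2}$. Then
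$$\log\lambda_{\rho A}(c,y)=\sum_j\left[-\frac12\log(1-\rho a_j)+\frac{2\sqrt{\rho a_j}\,c_jy_j-\rho a_j(c_j^2+y_j^2)}{2(1-\rho a_j)}\right].$$
The coordinate pairs are independent, with unit variances and correlation at least $\sqrt{\rho a_j}$. Each last fraction therefore has nonnegative mean. Apply Bernstein's inequality to this sum and to $|c|^2$ and $|y|^2$. Except with probability $e^{-\Omega(K)}$,
$$\log\lambda_{\rho A}\big(c,\sqrt K\,y/|y|\big)\ge(I_B-\delta)K,$$
which exceeds the logarithm of the acceptance threshold.

For each codebook, the error probability is $O(\sqrt K)$-Lipschitz in $\sigma'^2$, by Pinsker's inequality for the Gaussian components. A grid of $K$ noise levels shows that its supremum over $\sigma'\le\sigma$ has expectation $o(1)$.

**Step 7: Fixing the system.** We have bounded the expectations of four quantities for each message: the distance in (D), $\mathbf 1_{\mathcal G}p_m$, $\gamma(\mathcal A_m)$ and the worst decoding error. By Markov's inequality, with probability at least $0.8$, half of the messages have all four at most $40$ times their expectations.

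By Bernstein's inequality, with probability $1-o(1)$, all first and second moments of all the $Q_m^0$ are within $J^{-1/3}$ of those of $\gamma$. Fix a codebook in $\mathcal G$ with both properties, and keep a good half of the messages.

The required $\mu_m$ and $\Sigma_m-I$ have entries of size $e^{-\Omega(K)}$. Hence $\Sigma_m$ is positive definite, and both $\chi^2(\mathcal N(\mu_m,\Sigma_m)\|\gamma)$ and $D(\gamma\|\mathcal N(\mu_m,\Sigma_m))$ are $e^{-\Omega(K)}$. Since $Q_m\ge\frac1K\mathcal N(\mu_m,\Sigma_m)$, part (b) follows.

Passing from $Q_m^0$ to $Q_m$ adds at most $1/K$ to the decoding error. For security, first replace each seed by a standard Gaussian with probability $1/K$. Eve can do this herself, so neither security bound increases. Next replace this Gaussian component by $\mathcal N(\mu_m,\Sigma_m)$. The new law of $(U,Z)$ has $\chi^2$-divergence $o(1)$ from the previous one. The distance in (D) changes by $o(1)$, and an event of probability $p$ gets probability at most $\sqrt{2p}$. Thus (D) holds, and $p_m\le e^{-\Omega(\varepsilon^2L)}$ still holds. The latter gives (E), which proves (a).

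**Step 8: Spoofing.** Let $\alpha=0$. Apply the bound on $p_m$ to $\hat Uv$, for $v$ in a $\frac12$-net of the unit sphere of $\mathbb R^K$ with at most $5^K$ points. Except with probability $5^Ke^{-\Omega(\sqrt{KL})}=o(e^{-M})$, the matrix $V=U^\top\hat U$ satisfies
$$\|V\|_{\rm op}\le\tau:=2\sqrt{K/L}+4\varepsilon=o(1).$$

Given $U$ and $\hat U$, the forged decoder input is $y=Vx+\mathcal N(0,(1+\sigma'^2)I-VV^\top)$, with $x\sim Q_m$. The density $f$ of $Q_m$ has $L^2$ norm $e^{O(K)}$ and $L^1$ norm $1$. By interpolation, its $L^{1+\tau}$ norm is $e^{o(K)}$. Since $\mathcal A_m$ is a cone, we may standardize $y$ and apply (F2):
$$\mathbb P(y\in\mathcal A_m)\le e^{o(K)}\gamma(\mathcal A_m)^{1/(1+\tau)}=o(e^{-M}).$$
The decoder's random output adds at most $e^{-M}$. This proves (c). ∎

### B.2 Lemma 1: Comparison inequality

Write $Z=Z_r$ and $Y=U^\top Z=X_r$, and let $\ell$ be the density of $Y$. Let $\mathbb P_0$ be the law under which $U$ is uniform and $Z$ is an independent standard Gaussian matrix. The true law $\mathbb P$ of $(U,Z)$ has density $\ell(U^\top Z)$ with respect to $\mathbb P_0$.

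The function $\ell$ is a compactly supported mixture of Mehler kernels. It is therefore positive and smooth, with bounded derivatives. With $G=\nabla\log\ell(Y)$ and $\kappa=r/(1-r)$, we have
$$\log\ell\le O(KL),\qquad\nabla^2\log\ell\succeq-\kappa I,\qquad\mathbb E\|G\|^4=O((KL)^2). \tag{9}$$
The first bound is (3). The second holds because $\ell(y)e^{\kappa\|y\|^2/2}$ is a mixture of exponentials of linear functions. The third follows from $G=\mathbb E[Y-W/\sqrt{1-r}\mid Y]$.

Let $u_l$ and $\xi_l$ be the rows of $U$ and $Z$, so that $Y=\sum_lu_l\xi_l^\top$. Partition the rows into sets $S_1,S_2,S_3$ of sizes $i$, $j$ and $L-i-j$. Let $\mathcal F$ be generated by $U_{S_1}$, $Z_{S_1}$ and $Z_{S_2}$. Define
$$F(i,j)=D(\mathbb P|_{\mathcal F}\,\|\,\mathbb P_0|_{\mathcal F}),\qquad B=\mathbb E[G|\mathcal F],\qquad b(i,j)=\mathbb E\|B\|^2/L.$$
By symmetry, $F$ and $b$ depend only on the sizes. By (9), $0\le F\le O(KL)$ and $b=O(K)$. Also $F(0,j)\le F(0,L)=D(Z\|\gamma)$.

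Fix $t\in(q/r,1)$. We prove two estimates, uniformly when $i$ and $L-i-j$ are at least a fixed positive fraction of $L$:
$$F(i,j)-F(i-k,j)\le k\big(\tfrac12b(i,j)+o(K)\big)\quad\text{for }1\le k\le i, \tag{10}$$
$$F(i,j+1)-F(i,j)\ge\tfrac t2b(i,j)-K\theta(t)-o(K). \tag{11}$$

For $S=S_1$ or $S_3$, put $\Delta_S=\|\frac L{|S|}U_S^\top U_S-I\|_{\rm op}$. This variable is bounded. Writing $U=\Gamma(\Gamma^\top\Gamma)^{-1/2}$ and using (F5) shows that it tends to $0$ in probability. By (9) and Cauchy–Schwarz,
$$\mathbb E\big[\Delta_S(\|G\|^2+\|B\|^2)\big]=o(KL). \tag{12}$$

**Proof of (10).** Let $S\subseteq S_1$ have $k$ elements. We forget $Z_S$ first and $U_S$ second.

The likelihood ratio $\Lambda=\mathbb E_0[\ell(Y)|\mathcal F]$ satisfies $\nabla_{\xi_l}\log\Lambda=B^\top u_l$ for $l\in S_1$. Apply the log-Sobolev inequality in the variables $Z_S$. By symmetry within $S_1$ and (12), forgetting $Z_S$ lowers the divergence by at most
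$$\frac12\sum_{l\in S}\mathbb E|B^\top u_l|^2=\frac k{2i}\mathbb E\|U_{S_1}B\|^2\le k\big(\tfrac12b(i,j)+o(K)\big).$$

Let $T=(S_1\setminus S)\cup S_2$. Since $U$ has the same law under $\mathbb P$ and $\mathbb P_0$, forgetting $U_S$ lowers the divergence by $I(U_S;Z_T|U_{S_1\setminus S})$. Given $U$, we have $Z_T=U_TY+\mathcal N(0,I-U_TU_T^\top)$ columnwise, and this law depends only on $U_T$. The loss is therefore at most $I(U_S;U_T)$. By the chain rule, it suffices to prove
$$I(u_l;U_{T'})=O(K^2/n)\quad\text{whenever }l\notin T'\text{ and }n=L-|T'|=\Omega(L). \tag{13}$$

Given $U_{T'}$, we have $u_l=\Sigma^{1/2}v$. Here $\Sigma=I-U_{T'}^\top U_{T'}$, and $v$ consists of $K$ coordinates of a uniform unit vector in $\mathbb R^n$. The Lebesgue density of $v$ is proportional to $(1-|v|^2)^{(n-K-2)/2}$, with normalizing constant at most $(n/2\pi)^{K/2}$. Since $\mathbb E|v|^2=K/n$,
$$\mathsf h(v)\ge\frac K2\log\frac{2\pi e}n-\frac{K(K+2)}{2n}.$$
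The mean of the inverse Wishart law gives $\mathbb E\operatorname{tr}\Sigma^{-1}=K\frac{L-K-1}{n-K-1}$. By Jensen's inequality, $\mathbb E\log\det\Sigma\ge K\log\frac{n-K-1}L$. Finally, $\mathsf h(u_l)\le\frac K2\log(2\pi e/L)$. Together these give
$$I(u_l;U_{T'})\le\frac K2\log\frac n{n-K-1}+\frac{K(K+2)}{2n},$$
which proves (13) and (10).

**Proof of (11).** Let $\Pi$ be the orthogonal projector of $\mathbb R^N$ onto the row space of $B$. It is $\mathcal F$-measurable and has rank at most $K$. For $l\in S_3$, apply the Donsker–Varadhan bound conditionally on $\mathcal F$, with test function $\frac t2|\Pi\xi_l|^2$:
$$F(i,j+1)-F(i,j)\ge\frac t2\,\mathbb E\big[|\Pi\xi_l|^2-\operatorname{tr}\Pi\big]-K\theta(t).$$
Integrate by parts twice in $\xi_l$ under $\mathbb P_0$, and use the Hessian bound in (9):
$$\mathbb E\big[|\Pi\xi_l|^2-\operatorname{tr}\Pi\big]=\mathbb E_0\operatorname{tr}\big(\Pi\,\nabla^2_{\xi_l}\ell(Y)\big)\ge\mathbb E|\Pi G^\top u_l|^2-\kappa K\,\mathbb E|u_l|^2.$$
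The last term is $\kappa K^2/L=o(K)$. By symmetry within $S_3$ and (12),
$$\mathbb E|\Pi G^\top u_l|^2=\frac{\mathbb E\|U_{S_3}G\Pi\|^2}{|S_3|}\ge\frac{\mathbb E\|G\Pi\|^2}L-o(K)\ge b(i,j)-o(K).$$
The last step is Jensen's inequality, since $\mathbb E[G\Pi|\mathcal F]=B$. This proves (11).

**The random walk.** Fix a small $\varepsilon>0$ and start at $(\lfloor tL\rfloor,0)$. At each step, increase $j$ by one with probability $1/(1+t)$, and otherwise decrease $i$ by one. Run for $\lfloor(1+t)(1-\varepsilon)L\rfloor$ steps. Stop early if the walk moves more than $L^{2/3}$ away from its mean position, which has probability $o(1)$.

The mean path is, up to rounding, the segment from $(tL,0)$ to $(t\varepsilon L,(1-\varepsilon)L)$. On it, $i\ge t\varepsilon L$ and $L-i-j\ge(1-t)\varepsilon L$. Hence (10) and (11) apply until the walk stops.

The terms in $b(i,j)$ cancel in the expected increment of $F$, which is therefore at least $-K\theta(t)/(1+t)-o(K)$. Summing over the steps,
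$$\mathbb EF(\text{end})\ge F(\lfloor tL\rfloor,0)-KL\theta(t)-o(KL).$$
If the walk is not stopped early, (10) with $k=i$ gives $F(\text{end})\le F(0,L)+O(\varepsilon KL)$, with a constant independent of $\varepsilon$. Thus
$$D(Z\|\gamma)\ge F(\lfloor tL\rfloor,0)-KL\theta(t)-O(\varepsilon KL)-o(KL). \tag{14}$$

**The starting point.** Let $|S_1|=\lfloor tL\rfloor$ and $\Sigma=U_{S_1}^\top U_{S_1}$. With probability $1-o(1)$, we have $\Sigma\succeq(q/r)I$. Under both laws, $Y$ is independent of $U$ and
$$\Sigma^{-1}U_{S_1}^\top Z_{S_1}=Y+\mathcal N(0,\Sigma^{-1}-I)$$
columnwise. On this event, add noise to raise the covariance to $(r/q-1)I$, and multiply by $\sqrt{q/r}$. The result has the law of $X_q$ under $\mathbb P$, and the law $\gamma$ under $\mathbb P_0$.

Data processing gives $F(\lfloor tL\rfloor,0)\ge(1-o(1))D(X_q\|\gamma)$, and $D(X_q\|\gamma)=O(KL)$. Substitute this in (14), then let $\varepsilon\downarrow0$ and $t\downarrow q/r$. ∎

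### B.3 Proposition 2: Converse

Choose a message $m$ that the decoder returns with probability at most $e^{-M}$ on the input $\mathcal N(0,I/\rho)$. Let $X=U^\top Z$ collect the carrier coordinates of its $N$ seeds. It is independent of $U$.

**Two preliminary bounds.** Condition $X$ on any event of probability bounded away from $0$ on which $\|X\|^2=O(KL)$. Let $T$ count the columns of $X_\rho/\sqrt\rho=X+\sigma W$ that are decoded as $m$. Reliability gives $\mathbb ET=N(1-o(1))$. If $X_\rho$ is replaced by a standard Gaussian matrix, then $\mathbb Ee^{MT}\le2^N$. By (F3),
$$D(X_\rho\|\gamma)\ge(R-o(1))KN. \tag{15}$$
Averaging the divergence of the Gaussian conditional laws gives, for $0<s<1$,
$$D(X_s\|\gamma)=\frac s2\big(\mathbb E\|X\|^2-KN\big)-\frac{KN}2\log(1-s)-I(X;X_s). \tag{16}$$

**Proof of (a).** Let $q=\min\{\eta,\rho\}$, so that $C^*(\eta)=C_\sigma+\frac12\log(1-q)+\theta(q)/\eta$. Fix a small $\delta>0$ and $r<1$ close to $1$. Let $\mathcal E_1=\{\|X\|^2\le(1+\delta)KN\}$.

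Suppose $X$ is conditioned on a subevent of $\mathcal E_1$ of probability bounded away from $0$. Since $I(X;X_q)\le I(X;X_\rho)$, Lemma 1, (15) and (16) give
$$D(Z_r\|\gamma)\ge KN\Big[R-C_\sigma-\tfrac12\log(1-q)-\frac{\theta(q/r)}\eta-\frac\delta2-o(1)\Big]=\Omega(KL). \tag{17}$$

Assume that the distance in (D) is at most $1-c$ along a subsequence, for a constant $c>0$. Couple $Z$ with $Z^0\sim\gamma$ so that $\mathbb P(Z=Z^0)\ge c$. Smooth both by $Z\mapsto\sqrt r\,Z+\sqrt{1-r}\,W$, using the same noise.

The variables $\|Z^0\|^2$ and $\|Z\|^2-\|X\|^2$ are chi-squared with $LN$ and $(L-K)N$ degrees of freedom. Their fluctuations are $O(L)=o(KN)$. So the event $Z=Z^0$ implies $\mathcal E_1$, up to probability $o(1)$.

Let $\Lambda$ be the density of $Z_r$ given $\mathcal E_1$. By Markov's inequality, $\Lambda(Z_r^0)\le L$ with probability at least $1-1/L$. Hence
$$\mathbb P\big(\mathcal E_1,\ \Lambda(Z_r)\le L\big)\ge c-o(1).$$
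By rotation invariance, $g(X)=\mathbb E[\log\Lambda(Z_r)|X,U]$ does not depend on $U$. In the model conditioned on $\mathcal E_1$, we have $\nabla\log\Lambda(Z_r)=\mathbb E[UG|Z_r]$, with $G$ as in (9). The Poincaré inequality, applied given $(X,U)$, yields
$$\mathbb E\big[(\log\Lambda(Z_r)-g(X))^2\,\big|\,\mathcal E_1\big]=O(KL).$$

Therefore $\mathcal E_2=\mathcal E_1\cap\{g(X)\le(KL)^{2/3}\}$ has probability at least $c-o(1)$. Given $\mathcal E_2$, the density of $Z_r$ is at most $\Lambda/\mathbb P(\mathcal E_2)$. Its divergence from $\gamma$ is thus at most $(KL)^{2/3}+O(1)$, which contradicts (17).

**Proof of (b).** Assume that $\sup_{\hat v}\mathbb E|U^\top\hat v|^2\to0$ along a subsequence. Write $Z=UX+(I-UU^\top)W$. The top left singular vector $\hat v$ of $Z$ satisfies
$$\|X\|_{\rm op}\le\|Z\|_{\rm op}\le\|X\|_{\rm op}|U^\top\hat v|+\|W\|_{\rm op}.$$
By (F5), $\|X\|^2\le K\|X\|_{\rm op}^2=O(KL)$ with probability $1-o(1)$. Condition $X$ on this bound. This changes the performance of each estimator by $o(1)$.

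Lemma 1 with $q=\rho$ and (15) give $D(Z_r\|\gamma)=\Omega(KL)$ for $r$ close to $1$. Eve can generate $Z_r$ from $Z$. Let $\Lambda$ be its density, and put
$$H=\nabla\log\Lambda(Z_r)=\mathbb E[UG|Z_r].$$
The log-Sobolev inequality gives $\mathbb E\|H\|^2=\Omega(KL)$.

Let $\hat v$ be a normalized column of $H$, chosen with probability proportional to its squared norm, and arbitrary if $H=0$. Then $\mathbb E|U^\top\hat v|^2\ge\mathbb E[\|U^\top H\|^2/\|H\|^2]$, with $0/0=0$. By Cauchy–Schwarz and Jensen,
$$\mathbb E\|H\|^2=\mathbb E\langle U^\top H,G\rangle\le\big(\mathbb E|U^\top\hat v|^2\big)^{1/2}\big(\mathbb E\|G\|^4\big)^{1/2}.$$
By (9), $\mathbb E|U^\top\hat v|^2=\Omega(1)$, a contradiction. ∎

### B.4 Proposition 3: Universal attack

Introduce the noisy key $\tilde U=U+\sigma\Gamma/\sqrt{pL}$. The entries of $U$ have variance $1/L$, so
$$I(\tilde U;Z)\le I(\tilde U;U)\le I_0:=\frac{KL}2\log\Big(1+\frac p{\sigma^2}\Big).$$
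By the chain rule, some $n<N$ satisfies $I(\tilde U;z_{n+1}|z_{\le n})\le I_0/N$.

Eve draws $\hat U$ from the posterior given $z_{\le n}$, and uses it to generate a seed $z^*$. Given $z_{\le n}$, this seed has the same law $\nu$ as $z_{n+1}$ and is independent of $\tilde U$. Suppose a test of $(\tilde U,z_{\le n},z)$ accepts $z_{n+1}$ with probability $s$, and $z^*$ with probability $s^*$. Data processing gives
$$s\log(1/s^*)\le I_0/N+\log2. \tag{18}$$

**Proof of (a).** Accept $z$ if $|z|^2\le pL$ and
$$d\Big(\tilde U^\top z+\sigma\sqrt{1-|z|^2/(pL)}\;w\Big)=m.$$
For both seeds, $\Gamma$ is independent of $(U,z)$. The decoder input therefore has conditional law $\mathcal N(U^\top z,\sigma^2I)$. Thus $s\ge1-2\varepsilon$, and $s^*$ is at most the spoofing probability with $\sigma'=\sigma$. Now apply (18).

**Proof of (b).** Fix $p>1$. By (D), $|z|^2\le pL$ with probability $1-o(1)$, uniformly in the message. Let $\pi_m(\tilde U)$ be the probability that the test above accepts an independent $z\sim\gamma$. Since $\sum_m\pi_m\le1$, we can choose $m$ with $\mathbb E\pi_m(\tilde U)\le e^{-M}$.

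Add two conditions to the test: $\pi_m(\tilde U)\le Ke^{-M}$, and $z$ lies in the set on which $\nu\le2\gamma$. The first holds with probability at least $1-1/K$. For $z_{n+1}$, the second fails with probability at most $2\,\mathbb E\,\mathrm{TV}(\nu,\gamma)$, which is $o(1)$ by (D). Hence $s=1-o(1)$ and $s^*\le2Ke^{-M}$. Applying (18) and letting $p\downarrow1$ bounds the rate by $C_\sigma/\eta$.

Finally, (15), (16) and the chi-squared comparison in B.3 do not use $\alpha=0$. Under (D), that comparison gives $\mathbb P(\mathcal E_1)\to1$ for every $\delta>0$. Conditioning on $\mathcal E_1$, equations (15) and (16) with $s=\rho$ bound the rate by $C_\sigma+\delta/2$. Letting $\delta\downarrow0$ completes the proof. ∎
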